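# The Speed of Equilibrium Selection in Multi-agent Reinforcement Learning: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning rules based on stochastic stability can steer multi-agent reinforcement learning toward efficient outcomes, but their guarantees are asymptotic or, in the worst case, exponential in the inverse accuracy. Is this a defect of the known rules, or of the method? We answer this question for the actor–critic framework of Zhang, Zardini, Ozdaglar, Shamma and Li, over all decentralized finite-state rules with a resistance structure. We first show that a rule that is Pareto efficient in all stochastic games must maximize a fixed weighted sum of payoffs. The best possible time to come within $\delta$ of that maximum depends on the number $k$ of agents with positive weight. For $k=1$ it is polynomial. For $k=2$ it is stretched exponential, with an exponent that can be made arbitrarily small but is always positive. For $k\ge3$ it is $\exp(\Theta(1/\delta))$, however much finite memory and communication the rule uses. The same bounds govern the selection of potential-maximizing equilibria in Markov potential games. Finally, a shared real-valued random signal removes the barrier and gives polynomial time for every fixed number of agents.

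## 1 Introduction

Power networks, traffic systems and robot teams consist of agents that learn from private rewards while acting on a common state. Stochastic games (SGs) [2] are the usual model for such systems. Multi-agent reinforcement learning (MARL) now offers algorithms that reach an equilibrium in polynomial time in several classes of them, including Markov potential games [3].

Equilibria can differ greatly in quality, so it also matters which one is reached. For normal-form games the main tool is stochastic stability [4, 5]. Log-linear learning selects potential maximizers [6], and mood-based rules select welfare-maximizing profiles [7] or equilibria [8]. Zhang et al. [1] extend such rules to SGs by running them state by state on the output of a critic. Other selection results for SGs appear in [9, 10]. The guarantees of [1] are asymptotic, and convergence rates are left open there.

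Existing rates concern particular rules. Waiting times on networks are studied in [11, 12]. The bound of Maddux et al. [13] for log-linear learning is exponential in $1/\delta$ when payoff gaps are small. Kiremitci et al. [14] obtain logarithmic regret in a fixed SG from one-bit votes and counters, with a noise level exponentially small in the inverse gap. Impossibility results for whole classes of rules address other questions: convergence to some equilibrium [15], dependence on the number of agents [16], and robustness to a deviant [17]. These results leave open whether a better design of resistances could make selection fast, even with two actions and two or three agents.

**Our contributions.** We determine the speed of the method itself.

- Pareto efficiency in SGs forces the actor to maximize a weighted sum of payoffs (Theorem 1).
- If three agents have positive weight, every rule needs $\exp(\Omega(1/\delta))$ iterations. If two do, a rule of size $D$ needs $\exp(\Omega(\delta^{-1/D}))$ iterations (Theorem 2).
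- The first bound is attained in all SGs, and the second is attained up to a factor $O(\log D)$ in the exponent $1/D$. With a shared random vector the time becomes polynomial (Theorem 3). These upper bounds do not depend on the number of states and need no interdependence assumption.

The proofs borrow the separation argument behind Harsanyi's aggregation theorem [18], the self-correction step of linearity testing [19], entrywise perturbation of Markov chains [20], and Assouad's grouping of scales by residue class [21].

## 2 Problem Settings and Preliminaries

### 2.1 The stochastic game model

There are $n\ge2$ agents. Each finite action set $\mathcal A_i$ contains two actions named $0$ and $1$, and $\mathcal A=\prod_i\mathcal A_i$. An SG of horizon $H$ has a finite state space $\mathcal S$, an initial law $\rho$, transitions $P_h(s'|s,a)$ and rewards $r_{i,h}(s,a)\in[0,1]$. A policy is a family $\pi_h:\mathcal S\to\Delta(\mathcal A)$, with the usual functions $V_{i,h}^\pi$ and $Q^\pi_{i,h}$. Put $J_i(\pi)=\mathbb E_{s\sim\rho}V^\pi_{i,1}(s)$. As in [1], $\pi$ is a Markov perfect equilibrium (MPE) if each $\pi_h(\cdot|s)$ is supported on Nash equilibria of $\{Q^\pi_{i,h}(s,\cdot)\}_i$.

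**Definition 1 (Welfare loss and Pareto gap).** For a probability vector $w\in\mathbb R^n$,
$$\mathrm{Loss}_w(\pi)=\max_{\pi'}w\cdot\big(J(\pi')-J(\pi)\big),\qquad \mathrm{Gap}(\pi)=\max_{\pi'}\min_i\big(J_i(\pi')-J_i(\pi)\big).$$
We write $k$ for the number of positive entries of $w$, and list those agents first.

**Definition 2 (Markov potential game, MPG).** An SG is an MPG if there is a reward $\phi_h(s,a)\in[0,1]$ whose $Q$-function $\Phi_h^\pi(s,\cdot)$ is an exact potential of $\{Q^\pi_{i,h}(s,\cdot)\}_i$ for all $\pi,h,s$. The potential loss of $\pi$ is its suboptimality for the reward $\phi$.

We fix $n$, $\mathcal A$ and $H$. Constants in our time bounds may depend on these, on $w$ and on the rule. They never depend on $\mathcal S$, the game, $\epsilon$ or $\delta$.

### 2.2 Informal statement of the main result

In a single game, agents can reach the Pareto frontier by accepting only unanimous improvements. In an SG, a concession at one state can be repaid at another, so an efficient state-wise rule must trade payoffs at fixed rates $w$. It must therefore find the sign of a sum of $k$ privately known numbers. Table 1 shows what this costs.

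**Table 1.** Iterations needed for welfare loss $\delta$.

| Setting | Every rule of size $D$ | Some rule |
|---|---|---|
| $k=1$ | – | $\delta^{-O(1)}$ |
| $k=2$ | $\exp(\Omega(\delta^{-1/D}))$ | $\exp(O(\delta^{-\alpha}))$ with $D=O(\frac1\alpha\log\frac1\alpha)$ |
| $k\ge3$ | $\exp(\Omega(1/\delta))$ | $\exp(O(1/\delta))$ |
| shared real-valued signal | – | $\delta^{-O(n)}$ |

### 2.3 Decentralized learning rules for normal-form games

A normal-form game is a tuple $u=(u_i)_i$ of tables $u_i:\mathcal A\to\mathbb R$. A learning rule is a family of kernels $K^\epsilon(z'|z;u)$, $\epsilon\in(0,1/2]$, on a finite set $\mathcal Z=\mathcal A\times\mathcal E$. A point $z=(a,\xi)$ consists of a joint action and a hidden variable. Let $m=|\mathcal Z|$.

**Assumption 1 (Decentralization).** There are a finite set $\Omega$ and factors $\kappa_i^\epsilon\in[0,1]$ such that
$$K^\epsilon(z'|z;u)=\sum_{\omega\in\Omega}\prod_{i=1}^n\kappa^\epsilon_i(z,\omega,z';u_i).\tag{1}$$
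The *size* of the rule is $D=m^2|\Omega|$.

Each agent may use its entire payoff table and all of $z$. An update may also involve a finite public signal and a bounded exchange of messages, in which case $\omega$ is the transcript. Some such assumption is needed, since an unrestricted kernel could jump directly to the optimum.

The next two assumptions are those of [1], with resistances attached to the factors.

**Assumption 2 (Ergodicity).** For all $\epsilon$ and $u$, the chain converges from every initial state to a unique stationary law $\mu^\epsilon(\cdot\,;u)$.

**Assumption 3 (Resistance).** There are Borel functions $R_i(e;u_i)\in[0,\infty]$ and $C_i(u_i)\ge1$ such that, for all $e=(z,\omega,z')$ and all $\epsilon$,
$$C_i(u_i)^{-1}\epsilon^{R_i(e;u_i)}\le\kappa_i^\epsilon(e;u_i)\le C_i(u_i)\,\epsilon^{R_i(e;u_i)}\qquad(\epsilon^\infty=0).$$

A rule satisfying Assumptions 1–3 is *admissible*. No continuity or monotonicity in the payoffs is required.

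**Example 1.** Log-linear learning has the form (1), with $\omega$ the revising agent. The rules of [7, 8] have this form with $|\Omega|=1$, once a benchmark payoff is recorded as the first profile that attains it.

A *labelled tree* $\Gamma$ is a spanning tree of $\mathcal Z$ directed toward a root, with a label $\omega\in\Omega$ on each edge. Its weight is $\kappa^\epsilon(\Gamma)=\prod_{e\in\Gamma}\prod_i\kappa^\epsilon_i(e;u_i)$. For a chain with one recurrent class, the Markov chain tree theorem [22] gives
$$\mu^\epsilon(z;u)=\frac{\sum_{\Gamma\text{ rooted at }z}\kappa^\epsilon(\Gamma)}{\sum_\Gamma\kappa^\epsilon(\Gamma)}.\tag{2}$$
Hence the stationary probability of a profile either tends to zero with $\epsilon$ or stays bounded away from zero. In the second case the profile is *stochastically stable*.

**Example 2 (Coordination games).** Let $c_0:\mathcal A\to\mathbb R$ equal $3/4$ at $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$, and take distinct values in $[1/8,1/4]$ elsewhere. For $|x_i|\le1/(8n)$, put
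$$u_i^x(a)=c_0(a)+x_i\mathbb 1\{a_i=1\}.$$
Both $\mathbf 0$ and $\mathbf 1$ are strict equilibria, and $c_0+\sum_ix_i\mathbb 1\{a_i=1\}$ is an exact potential. Every unilateral deviation changes all other agents' payoffs, so the game is interdependent in the sense of [7].

The *correct* profile is $\mathbf 1$ if $w\cdot x>0$ and $\mathbf 0$ if $w\cdot x<0$. Every other profile loses at least $|w\cdot x|$ in welfare. For uniform $w$, the correct profile is at once the potential maximizer, the welfare maximizer and the best equilibrium.

## 3 The speed of equilibrium selection for stochastic games: a trichotomy

We use the framework of [1] unchanged.

**Algorithm 1 (Actor–critic framework [1]).** Set $Q^{(0)}_{i,h}=r_{i,h}$ and $V^{(t)}_{i,H+1}=0$. Draw each $z_h^{(0)}(s)$ from a law $\nu$ that does not depend on the game. For $t=0,1,\dots$, for $h=H,\dots,1$, and for every $s$:

1. *Actor.* Draw $z_h^{(t+1)}(s)\sim K^\epsilon\big(\cdot\,|z_h^{(t)}(s);\{Q^{(t)}_{i,h}(s,\cdot)\}_i\big)$.
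2. *Critic.* Set $V_{i,h}^{(t+1)}(s)=\frac1{t+1}\sum_{t'=0}^{t}Q_{i,h}^{(t')}(s,a_h^{(t')}(s))$ and $Q_{i,h}^{(t+1)}=r_{i,h}+P_hV^{(t+1)}_{i,h+1}$.

As in [1], $\pi_h^{(t)}(\cdot|s)$ denotes the law of $a_h^{(t)}(s)$.

**Definition 3 (Selection time).** $T_w(\delta)$ is the least integer $T\ge1$ for which some $\epsilon$ gives $\mathrm{Loss}_w(\pi^{(t)})\le\delta$ in every SG and for all $t\ge T$. It is infinite if there is no such $T$.

The first theorem explains why weighted welfare is the criterion to study.

**Theorem 1.** *Suppose an admissible rule satisfies $\lim_{\epsilon\to0}\limsup_{t\to\infty}\mathrm{Gap}(\pi^{(t)})=0$ in every SG. Then there is a unique probability vector $w$ such that, in every game $u$ with payoffs in $[0,1]$, every stochastically stable profile maximizes $w\cdot u(a)$.*

We can now state the main result.

**Theorem 2.** *For every admissible rule and every $w$, there is $c>0$ such that, for all sufficiently small $\delta$:*

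1. *if $k\ge2$, then $T_w(\delta)\ge\exp(c\,\delta^{-1/D})$;*
2. *if $k\ge3$, then $T_w(\delta)\ge\exp(c/\delta)$.*

*The proof uses the rule only on the games of Example 2. Part 1 needs only Assumption 1, and its constants depend on the rule only through $m$ and $|\Omega|$.*

Thus an efficient admissible rule that approaches its limiting welfare in polynomial time is a dictatorship. By the last sentence of the theorem, redesigning a rule of bounded size for each $\delta$ does not give polynomial time either.

All our upper bounds come from one scheme.

**Algorithm 2 (Ballot rule).** The hidden variable is a challenger $b\in\mathcal A$ to the current profile $a$. With probability $\epsilon^3$, redraw $b$ uniformly. Otherwise hold a *poll*:

1. Draw a public signal $\omega$.
2. Agent $i$ votes yes with probability $q_i(\omega,v_i)$, where $v_i=u_i(b)-u_i(a)$, clipped to $[-H,H]$.
3. If all agents vote yes, exchange $a$ and $b$.

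**Theorem 3.** *For every $w$ there are admissible ballot rules with:*

1. *$T_w(\delta)\le\delta^{-O(1)}$, if $k=1$;*
2. *$T_w(\delta)\le\exp(O(\delta^{-\alpha}))$ and $D=O(\frac1\alpha\log\frac1\alpha)$, if $k=2$, for any prescribed $\alpha\in(0,\frac12]$;*
3. *$T_w(\delta)\le\exp(O(1/\delta))$, for every $k$.*

*These time bounds are also attained by admissible rules without signals or messages, in which agents observe only joint actions. Moreover:*

4. *if the public signal may be a random vector in $\mathbb R^n$, a ballot rule achieves $T_w(\delta)\le\delta^{-O(n)}$ for every $k$.*

In part 4, the signal proposes fictitious transfers $\tau_i$ that sum to zero, and agent $i$ approves when $w_iv_i+\tau_i\ge0$. This is a randomized form of Kaldor's compensation test [23]. The signal carries no information about the game, and each agent sends one bit per poll.

**Corollary 1.** *Define the selection time using MPGs and the potential loss. Then Theorems 2 and 3 hold with $k=n$.*

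**Corollary 2.** *Suppose that $k\ge3$ and that the admissible rule is unchanged when a constant is added to an agent's table. Then $T_w(\delta)\ge\exp(cH/\delta)$ for small $\delta/H$, with $c$ independent of $H$.*

**Remark 1 (Scope).** The lower bounds concern the setting of [1], with a finite hidden state and a noise level that is fixed during the run. They do not cover clocks, cooling schedules or unbounded counters such as those of [14]. Theorem 2 also holds for the sample-based algorithm of [1], whose last-stage table is likewise constant. The upper bounds use the model-based critic.

## 4 Proof sketches for Theorems 2 and 3

**Key technical challenge: arbitrary resistances.** In the known rules, a welfare gap $\Delta$ produces a gap of order $\Delta$ between the resistances of the best correct and the best incorrect tree. This forces $\log(1/\epsilon)\gtrsim1/\Delta$. A general rule could try to magnify small gaps by using very rough resistances, and we must decide whether it can.

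**To gain intuition: three agents.** Write $y_i=w_ix_i$ in Example 2. The resistance of a tree is a sum of one function of each $y_i$. On a positive-measure part of the tie plane $y_1+y_2+y_3=0$, the same trees are minimal. The difference between the resistances of two such trees satisfies
$$g_1(y_1)+g_2(y_2)+g_3(-y_1-y_2)=0.$$
This is a form of Cauchy's equation, and it forces $g_1$ to be Lipschitz at most points of a small interval. So gaps cannot be magnified, and $\epsilon$ must be exponentially small. A separate argument shows that the rule cannot finish without waiting for a transition of positive resistance.

**Why two agents are different.** The equation becomes $g_1(y)+g_2(-y)=0$, which imposes no regularity. We construct finitely many Weierstrass-type functions whose largest rise over an interval of length $\Delta$ exceeds their largest fall by order $\Delta^\alpha$. Used as resistances, they magnify every gap.

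**Extension to $H>1$.** Our kernels are Hölder continuous in the payoffs, and the critic moves by $O(1/t)$ per iteration. Each actor therefore tracks its current stage game. Backward induction then bounds the loss.

## 5 Case study: a two-stage entry game

Theorem 1 compares a policy with all policies. One might instead ask for the best MPE, but no actor can guarantee this, however slow or centralized it is.

Take $n=2$ and the game $u^x$ with $x=(\frac1{16},-\frac1{16})$. The agents' favorite equilibria pay them $b_1=\frac{13}{16}$ and $b_2=\frac34$, while total payoff never exceeds $\frac32$. Whatever limiting law the actor selects in $u^x$, some agent $j$ therefore receives at most $b_j-\frac1{32}$.

Now add a first stage in which $j$ decides whether to enter $u^x$. Staying out leads to a state that pays $b_j-\frac1{64}$ to $j$ and zero to the other agent. The actor in $u^x$ is unaffected, so if the limiting policy is an MPE, then $j$ stays out. Yet entering and playing $j$'s favorite equilibrium is an MPE that both agents strictly prefer. A small common perturbation of the first-stage and outside rewards makes the game interdependent and preserves these inequalities.

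Consequently, the Pareto-optimal-MPE guarantee of [1] can hold only stage by stage, given the selected continuation. This distinction does not affect Theorem 2, since in its games the welfare optimum is itself an MPE.

## 6 Conclusions

Once three agents' payoffs matter, exponential time is a property of decentralized selection by stochastic stability, and no choice of resistances avoids it. With two agents the known rules can be greatly improved, although not to polynomial time. A shared real-valued signal does give polynomial time. It remains open to remove the logarithmic factor for $k=2$, to treat cooling schedules, and to find the best dependence on $n$ and $H$ in Theorem 3(4).

## Appendix A. Proof of Theorem 1

Let $\mathcal D$ be the set of vectors $u(b)-u(a)$, where $u$ has payoffs in $[0,1]$, $a$ is stochastically stable in $u$, and $b\in\mathcal A$. Suppose a finite convex combination $\sum_jp_j(u^j(b^j)-u^j(a^j))$ has all coordinates at least $\eta>0$.

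Consider the SG with absorbing states $j$, initial law $(p_j)$, zero rewards before stage $H$, and last-stage games $u^j$. Then $\pi_H^{(t)}(a^j|j)\to\mu^\epsilon(a^j;u^j)$. So there is $c>0$ such that, for each small $\epsilon$ and all large $t$, these probabilities exceed $c$. Moving mass $c$ from $a^j$ to $b^j$ at every state gains at least $c\eta$ for every agent, contradicting the hypothesis.

Thus the convex hull of $\mathcal D$ misses the open positive orthant. Separation gives a probability vector $w$ with $w\cdot d\le0$ for all $d\in\mathcal D$, as required.

If $w'\ne w$ also worked, choose $x$ with $w\cdot x>0>w'\cdot x$. A stochastically stable profile of $u^x$ would have to equal both $\mathbf 1$ and $\mathbf 0$. ∎

## Appendix B. Proof of Theorem 2

Let $\sigma=\min_{i\le k}w_i/(8n)$. Parametrize Example 2 by $y_i=w_ix_i\in[-\sigma,\sigma]$ for $i\le\min(k,3)$, and set the other coordinates to zero. Place this game at stage $H$ of a one-state SG with no earlier rewards. The last actor is then the homogeneous chain $K^\epsilon(\cdot|\cdot\,;u^x)$.

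We may assume that $T=T_w(\delta)$ is finite. For the corresponding $\epsilon$, all $y$ and all $t\ge T$,
$$|y_1+y_2+y_3|\cdot\Pr(a^{(t)}\text{ is incorrect})\le\delta.\tag{3}$$
This is the only consequence of Definition 3 that we use.

**Lemma 1.** *Let $\Lambda\ge2$, $c_\Lambda=\Lambda^{-2m}/4$ and $\theta=c_\Lambda^2/(4m|\Omega|T)$. Let $\kappa,\kappa'\in[0,1]^D$ be agent 1's factors at parameters $0\le y_1<y_1'\le\sigma$. If $\kappa\le\Lambda\kappa'+\theta$ and $\kappa'\le\Lambda\kappa+\theta$ entrywise, then $\delta\ge c_\Lambda(y_1'-y_1)/2$.*

*Proof.* Set $y_2=-(y_1+y_1')/2$ and $y_3=0$, and let $K,K'$ be the kernels of the two games. The set $F=\{z:a=\mathbf 1\}$ is incorrect in the first game, and its complement is incorrect in the second. By (1), $K\le\Lambda K'+|\Omega|\theta$, and symmetrically.

Put $\lambda=c_\Lambda/(2T)$ and $\tilde\nu=(1-\frac{c_\Lambda}2)\nu+\frac{c_\Lambda}2\mathrm{Unif}(\mathcal Z)$. Define the restarted kernel
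$$\tilde K(z'|z)=(1-\lambda)K(z'|z)+\lambda\tilde\nu(z'),$$
and define $\tilde K'$ likewise. Since $\lambda\tilde\nu(z')\ge|\Omega|\theta$ and $\Lambda\ge2$, we have $\tilde K\le\Lambda\tilde K'$ and $\tilde K'\le\Lambda\tilde K$. By the tree theorem, their stationary laws $\tilde\mu,\tilde\mu'$ agree within a factor $\Lambda^{2m}$. Hence either $\tilde\mu(F)\ge\frac12\ge2c_\Lambda$ or $\tilde\mu'(F^c)\ge2c_\Lambda$.

Now $\tilde\mu=\sum_{t\ge0}\lambda(1-\lambda)^t\tilde\nu K^t$, and likewise for $\tilde\mu'$. The times $t<T$ contribute mass at most $c_\Lambda/2$, as does the uniform part of $\tilde\nu$. So in one of the two games, started from $\nu$, the supremum over $t\ge T$ of the error probability is at least $c_\Lambda$. Apply (3). ∎

**Proof of part 1.** Take $\Lambda=2$. Cover $[0,1]$ by $[0,\theta]$ and the intervals $(2^{j-1}\theta,2^j\theta]$, $j\ge1$. This needs $M\le\log_2T+O(1)$ classes. Among $M^D+1$ equally spaced values of $y_1\in[0,\sigma]$, two have all $D$ factors in the same classes. Lemma 1 gives $\delta\ge c_2\sigma M^{-D}/2$. Therefore
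$$\log_2T\ge(c_2\sigma/(2\delta))^{1/D}-O(1).\qquad∎$$

**Proof of part 2.**

*Step 1: $T$ is at least a power of $1/\epsilon$.* The set $\{e:R_1(e;\cdot)=0\}$ has finitely many possible values. Fix $y_1<y_1'$ in $[0,\sigma]$ at which it is the same. Let $C\ge2$ bound $C_1$ at these two points. Let $R_0$ be the least positive finite resistance of agent 1 there, or $1$ if there is none.

Factors of zero resistance agree within a factor $C^2$, and all other factors are at most $C\epsilon^{R_0}$. Apply Lemma 1 with $\Lambda=C^2$. For small $\delta$ its conclusion is false, so $C\epsilon^{R_0}>\theta$. Thus
$$T\ge c'\epsilon^{-R_0},\tag{4}$$
where $c',R_0>0$ do not depend on $\delta$.

*Step 2: a uniform part of the tie plane.* For a labelled tree $\Gamma$ and $i\le3$, let $R_{\Gamma,i}(y_i)$ be the sum of agent $i$'s resistances over its edges. Absorb the constant contributions of agents $4,\dots,n$ into $R_{\Gamma,3}$, and put $R_\Gamma(y)=\sum_{i\le3}R_{\Gamma,i}(y_i)$. By ergodicity, $\min_\Gamma R_\Gamma(y)<\infty$.

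Identify $(y_1,y_2)\in[-\sigma/2,\sigma/2]^2$ with $y=(y_1,y_2,-y_1-y_2)$. Attach three items to each such point:

- the set $\mathcal T^*$ of trees that minimize $R_\Gamma(y)$;
- the least integer $\ell$ such that $C_1,C_2,C_3\le\ell$ at $y$ and every tree outside $\mathcal T^*$ exceeds the minimum by at least $2/\ell$;
- the vector $(\lfloor\ell R_{\Gamma,1}(y_1)\rfloor)_\Gamma$, with $\infty$ allowed.

These items are Borel functions of the point and take countably many values. They are therefore constant on a Borel set $E$ of positive area, which does not depend on $\delta$ or $\epsilon$.

Fix $\Gamma^*\in\mathcal T^*$ and put $g_i=(R_{\Gamma^*,i}-R_{\Gamma,i})_{\Gamma\in\mathcal T^*}$, with $g_i=0$ wherever a term is infinite. On $E$ all terms are finite, $g_1$ is bounded, and $g_1(y_1)+g_2(y_2)+g_3(-y_1-y_2)=0$.

*Step 3: $\epsilon$ is exponentially small.* Lemma 5 gives constants $L\ge1$ and $r>0$ with the following property. For every $|\Delta|\le r$ there is $(y_1,y_2)\in E$ such that
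$$(y_1+\Delta,y_2)\in E,\qquad\|g_1(y_1+\Delta)-g_1(y_1)\|_\infty\le L|\Delta|.$$
Consider the game $\hat y=(y_1+\Delta,\,y_2,\,-y_1-y_2)$, whose coordinates sum to $\Delta$.

For $\Gamma\in\mathcal T^*$, the last inequality gives $R_{\Gamma^*}(\hat y)\le R_\Gamma(\hat y)+L|\Delta|$. By the third item, passing from $y$ to $\hat y$ leaves infinite tree resistances infinite and changes finite ones by less than $1/\ell$. So $R_{\Gamma^*}(\hat y)\le R_\Gamma(\hat y)$ for $\Gamma\notin\mathcal T^*$. Also $C_1,C_2,C_3\le\ell$ at $\hat y$. By (2), the root of $\Gamma^*$ has stationary probability at least $c''\epsilon^{L|\Delta|}$, with $c''>0$ independent of $\Delta$ and $\epsilon$.

Choose the sign of $\Delta$ so that this root is incorrect: negative if its action is $\mathbf 1$, and positive otherwise. Take $|\Delta|=3\delta/c''$, which is at most $r$ for small $\delta$. Letting $t\to\infty$ in (3) gives $3\epsilon^{L|\Delta|}\le1$. Hence $\log(1/\epsilon)\ge c''/(3L\delta)$, and (4) completes the proof. ∎

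## Appendix C. Proof of Theorem 3

Let $p(v)=\mathbb E_\omega\prod_iq_i(\omega,v_i)$ be the probability that a poll passes. For suitable $\eta=\eta(\epsilon)$ and $\alpha\in(0,1]$, our polls satisfy the following conditions on $[-H,H]^n$:

- **(P1)** $2^{-n}\epsilon\le p(v)\le\frac12$.
- **(P2)** $(w\cdot v)\,\dfrac{p(-v)}{p(v)+p(-v)}\le\eta$ whenever $w\cdot v>0$.
- **(P3)** $|p(v)-p(v')|=O(\epsilon^{-1}\|v-v'\|_\infty^\alpha)$.

We first show that these conditions suffice.

**Lemma 2 (Fixed payoffs).** *Let $N=\lceil\epsilon^{-2}\rceil+\lceil\epsilon^{-4}\rceil$, let $u$ have entries in $[0,H]$, and put $W=w\cdot u$. From any initial state and for all $t\ge N$,*
$$\mathbb E[\max W-W(a^{(t)})]=O(\eta+\epsilon).$$

*Proof.* Let $Y_t=\max\{W(a^{(t)}),W(b^{(t)})\}$. The loss is $B_t+G_t$, where $B_t=\max W-Y_t$ and $G_t=Y_t-W(a^{(t)})$.

Between redraws, the chain moves between the two orderings of one pair. If the two profiles have equal welfare, then $G=0$. Otherwise (P2) bounds the stationary mean of $G$ for this two-state chain by $\eta$. By (P1), its second eigenvalue $1-p(v)-p(-v)$ lies in $[0,1-2^{-n}\epsilon]$. Put $N_1=\lceil\epsilon^{-2}\rceil$. Redraws occur independently of the state, so conditioning on whether one occurred in the last $N_1$ steps gives
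$$\mathbb EG_t\le\eta+H(1-2^{-n}\epsilon)^{N_1}+HN_1\epsilon^3=\eta+O(\epsilon)\qquad(t\ge N_1).$$

The quantity $B_t$ changes only at a redraw. It then becomes at most $B_t+G_t$, and becomes zero with probability at least $1/|\mathcal A|$. Thus
$$\mathbb EB_{t+1}\le(1-\epsilon^3/|\mathcal A|)\,\mathbb EB_t+\epsilon^3\,\mathbb EG_t.$$
Iterating from $N_1$ gives $\mathbb EB_t\le He^{-1/(|\mathcal A|\epsilon)}+|\mathcal A|(\eta+O(\epsilon))$ for $t\ge N$. ∎

**Lemma 3 (Tracking).** *Run the rule on adapted tables $u^{(t)}$ with entries in $[0,H]$ and $\|u^{(t+1)}-u^{(t)}\|_\infty\le H/(t+1)$. Put $W^{(t)}=w\cdot u^{(t)}$. There is $t_0$ with $N\le t_0\le\epsilon^{-O(1/\alpha)}$ such that, for $t\ge t_0$,*
$$\mathbb E[\max W^{(t)}-W^{(t)}(a^{(t)})]=O(\eta+\epsilon).$$

*Proof.* Take $t_0=N+\lceil NH(N/\epsilon^2)^{1/\alpha}\rceil$, and condition on the history at time $t-N$. During the next $N$ steps the tables move by at most
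$$\vartheta=NH/(t-N)\le(\epsilon^2/N)^{1/\alpha}.$$
By (P3), we can couple the process to the chain with frozen table $u^{(t-N)}$, with failure probability $O(N\epsilon^{-1}\vartheta^\alpha)=O(\epsilon)$. Apply Lemma 2. Replacing $W^{(t-N)}$ by $W^{(t)}$ costs at most $2\vartheta\le2\epsilon$. ∎

**Lemma 4 (Critic).** *Let $\bar r_h(s,a)\in[0,1]$ be any reward. Let $\bar Q^{(t)}$ be the result of the critic recursion for $\bar r$ along the actions of Algorithm 1. Suppose that, for all $h,s$ and $t\ge t_0\ge1$,*
$$\mathbb E\big[\max_a\bar Q_h^{(t)}(s,a)-\bar Q_h^{(t)}(s,a_h^{(t)}(s))\big]\le\bar\eta.$$
*Then $\pi^{(t)}$ is $2H^2\bar\eta$-optimal for $\bar r$ whenever $t\ge9^Ht_0/\bar\eta^2$.*

*Proof.* Let $V^*,Q^*$ be the optimal values for $\bar r$. By induction, $0\le\bar Q_h^{(t)}\le Q_h^*$. Define
$$e_h(t)=\max_s\mathbb E\big[V_h^*(s)-\bar Q_h^{(t)}(s,a_h^{(t)}(s))\big]\in[0,H],\qquad e_{H+1}=0.$$
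Bounding the maximum of $\bar Q^{(t)}_h(s,\cdot)$ below by its value at a maximizer of $Q_h^*(s,\cdot)$ gives
$$e_h(t)\le\bar\eta+\frac1t\sum_{t'=0}^{t-1}e_{h+1}(t')\qquad(t\ge t_0).$$
Since $\frac1t\sum_{t'<t}(t'+1)^{-1/2}\le3(t+1)^{-1/2}$, backward induction yields
$$e_h(t)\le(H-h+1)\bar\eta+3^{H-h}H\sqrt{t_0/(t+1)}$$
for all $t$; the case $t<t_0$ is trivial.

The suboptimality of $\pi^{(t)}$ equals $\mathbb E^{\pi^{(t)}}\sum_h[V_h^*(s_h)-Q_h^*(s_h,a_h)]$. Because $\bar Q^{(t)}\le Q^*$, this is at most $\sum_he_h(t)\le2H^2\bar\eta$. ∎

The tables $Q_h^{(t)}(s,\cdot)$ of Algorithm 1 satisfy the hypothesis of Lemma 3. Taking $\bar r=w\cdot r$ in Lemma 4 gives
$$\mathrm{Loss}_w(\pi^{(t)})=O(\eta+\epsilon)\qquad\text{for all }t\ge\epsilon^{-O(1/\alpha)}.\tag{5}$$
It remains to construct the polls. Write $\beta=\log(1/\epsilon)$. Agents not mentioned always vote yes.

**Part 1.** Take $q_1=\epsilon/4+(v_1)_+/(4H)$. Then (P1)–(P3) hold with $\alpha=1$ and $\eta=H\epsilon$. Choose $\epsilon$ of order $\delta$ in (5).

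**Part 2.** Let $\omega$ be uniform over the $16d$ functions $f_\omega$ of Lemma 6. With $y_i=w_iv_i/(4H)$, take
$$q_1=\tfrac12\epsilon^{(2-f_\omega(y_1))/4},\qquad q_2=\tfrac12\epsilon^{f_\omega(-y_2)/4}.$$
Then
$$p(v)=\tfrac14\epsilon^{1/2}\,\mathbb E_\omega\exp\big(\tfrac\beta4[f_\omega(y_1)-f_\omega(-y_2)]\big).$$
Conditions (P1) and (P3) follow from $0\le f_\omega\le2$ and Hölder continuity.

Suppose $\Delta=y_1+y_2>0$, and note that $\Delta\le1/4$. In $p(v)$ the bracket is a rise of $f_\omega$ over an interval of length $\Delta$. In $p(-v)$ it is a fall over such an interval. Lemma 6 therefore gives
$$p(-v)/p(v)\le16d\exp(-c\beta(w\cdot v)^\alpha)$$
for some $c>0$. So (P2) holds with $\eta=O(\beta^{-1/\alpha})$. Choose $\beta$ of order $\delta^{-\alpha}$.

**Part 3.** Take $q_i=\frac12\epsilon^{w_i(H-v_i)/(2H)}$, the exponential vote of [7, 14]. Then $p(v)=2^{-n}\epsilon^{1/2-w\cdot v/(2H)}$ and $p(-v)/p(v)=e^{-\beta\,w\cdot v/H}$. The conditions hold with $\alpha=1$ and $\eta=H/\beta$. Choose $\beta$ of order $1/\delta$.

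**Part 4.** With probability $1/2$ the signal tells everyone to vote no, and with probability $\epsilon/2$ it tells everyone to vote yes. Otherwise it gives independent $\tau_1,\dots,\tau_{n-1}$, uniform on $[-2H,2H]$, and $\tau_n=-\sum_{i<n}\tau_i$. Agent $i$ then votes yes exactly when $w_iv_i+\tau_i\ge0$.

Unanimity means that the numbers $w_iv_i+\tau_i$, $i<n$, are nonnegative with sum at most $w\cdot v$. This simplex lies inside the sampling cube, so
$$p(v)=\frac\epsilon2+\frac{1-\epsilon}2\cdot\frac{(w\cdot v)_+^{\,n-1}}{(n-1)!\,(4H)^{n-1}}.$$
Thus (P1) and (P3) hold with $\alpha=1$, and (P2) holds with
$$\eta=\sup_{\Delta>0}\Delta\min\{1,O(\epsilon/\Delta^{n-1})\}=O(\epsilon^{1/(n-1)}).$$
Choose $\epsilon$ of order $\delta^{n-1}$.

**Admissibility.** In parts 1–3, let $\Omega$ record either a redraw, or the signal together with all votes. Absorb the probabilities of the public draws into agent 1's factor. This gives (1), with $|\Omega|=O(d)$ in part 2. Each voting probability is either $1$, or at most $1/2$ and of the order of a power of $\epsilon$. This gives Assumption 3. By (P1) and the redraws, the chain on $\mathcal A\times\mathcal A$ is irreducible and aperiodic.

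**Removing signals and messages.** Fix a large constant $\ell$. Every agent remembers the last $2\ell$ joint actions. Agent 1 also stores the challenger and its own draws.

Say that the record is in *position* $j\in\{0,\dots,\ell-1\}$ if it ends with $\ell$ copies of some $a$ followed by $j$ profiles, the first of which differs from $a$. There is at most one such $j$, since the constant run for a smaller $j$ would contain the change required by a larger one. The agents act as follows.

- In position $0$ they repeat $a$, except that agent 1 opens a session by deviating with probability $\epsilon$.
- In positions $1,\dots,\ell-3$ they perform one step of Algorithm 2, using actions as bits. Agent 1 makes the draws and spells them out along with the challenger, and then all agents vote. Invalid messages are given a default meaning.
- In position $\ell-2$ they play a profile other than the resulting $a'$. In position $\ell-1$ they play $a'$.
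- If the record has no position, they repeat their last actions.

After $2\ell$ steps all records agree, and within $2\ell$ more steps they reach position $0$. From then on each session lasts exactly $2\ell-1$ steps, so the session times are independent of their contents.

Completing $N$ sessions takes expected time $O(N/\epsilon)$. At time $N'=4\ell+\lceil N/\epsilon^2\rceil$, with probability $1-O(\epsilon)$, at least $N$ sessions are complete and none is in progress. So Lemma 2 holds with $N'$ in place of $N$. Each $q_i$ in parts 1–3 satisfies (P3), so Lemma 3 and (5) follow as before. The new rule is a product of factors satisfying Assumption 3. It has one recurrent class, which is aperiodic because a constant record can repeat. ∎

## Appendix D. Proof of Corollaries 1 and 2

**Corollary 1.** The SGs of Appendix B are MPGs. An incorrect profile loses at least $|\sum_ix_i|$ in potential, so (3) holds with uniform $w$. This proves the lower bounds.

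For the upper bounds, let agent $i$ compute
$$\psi_i(a)=u_i(a_1,\dots,a_i,0,\dots,0)-u_i(a_1,\dots,a_{i-1},0,\dots,0).$$
Run the ballot rule with uniform weights on the tables $(H+\psi_i)/2$. In Algorithm 1 these tables satisfy the hypothesis of Lemma 3. If $u$ has potential $\Phi$, then $\sum_i\psi_i=\Phi-\Phi(\mathbf 0)$.

Let $\bar Q^{(t)}$ be the critic for $\bar r=\phi$. The backup through a fixed choice of stage-$(h+1)$ actions is affine, and maps the $Q$-functions of one policy to those of another. By induction, $(Q_h^{(t)},\bar Q_h^{(t)})$ is therefore a convex combination of pairs $(Q_h^\pi,\Phi_h^\pi)$ and of a bounded remainder due to initialization. The weight of the remainder satisfies
$$\zeta_H(t)=0,\qquad\zeta_h(0)\le1,\qquad\zeta_h(t)=\frac1t\sum_{t'<t}\zeta_{h+1}(t')\quad(t\ge1).$$
As in Lemma 4, $\zeta_h(t)\le3^{H-h}/\sqrt{t+1}$, which is $O(\epsilon)$ for $t\ge t_0$. So $\sum_i\psi_i$ differs from $\bar Q_h^{(t)}(s,\cdot)$ by a constant plus $O(\epsilon)$. Lemmas 3 and 4 now give (5) for the potential loss. ∎

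**Corollary 2.** Repeat $u^x$ at every stage of a one-state SG. Each table $Q^{(t)}_{i,h}$ equals $u_i^x$ plus a constant. All $H$ actors therefore have the law of the same homogeneous chain, and their losses add. Thus (3) holds with $\delta/H$ in place of $\delta$. No constant in Appendix B depends on $H$. ∎

## Appendix E. Auxiliaries

**Lemma 5 (Rigidity).** *Let $E\subset\mathbb R^2$ be a Borel set of positive area, and let $g_1,g_2,g_3:\mathbb R\to\mathbb R^q$ be Borel. Suppose that, for all $(x,y)\in E$,*
$$g_1(x)+g_2(y)+g_3(-x-y)=0,\qquad\|g_1(x)\|_\infty\le B.$$
*Then there is $r>0$ such that, for every $|\Delta|\le r$, some $(x,y)\in E$ satisfies $(x+\Delta,y)\in E$ and*
$$\|g_1(x+\Delta)-g_1(x)\|_\infty\le4B|\Delta|/r.$$

*Proof.* By the Lebesgue density theorem, there is a square of side $4r$ in which the complement of $E$ has relative area at most $1/400$. Let $(X,Y)$ be uniform on the concentric square of side $2r$. Any translate of $(X,Y)$ by at most $r$ in each coordinate lies in $E$ with probability at least $0.99$.

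Fix $|\Delta|\le r$. With probability at least $0.98$, both $(X+\Delta,Y)$ and $(X,Y+\Delta)$ lie in $E$. Subtracting their equations gives
$$g_1(X+\Delta)-g_1(X)=g_2(Y+\Delta)-g_2(Y).$$
Since $X$ and $Y$ are independent, there is a vector $\gamma(\Delta)$ such that
$$\Pr\big(g_1(X+\Delta)-g_1(X)=\gamma(\Delta)\big)\ge0.98.\tag{6}$$
With probability at least $0.96$, this event holds and both $(X,Y)$ and $(X+\Delta,Y)$ lie in $E$. Any such outcome will serve as $(x,y)$, and it shows that $\|\gamma(\Delta)\|_\infty\le2B$.

If $|\Delta|\le r/2$, the laws of $X$ and $X+\Delta$ are within total variation $1/4$. So $g_1(X+2\Delta)-g_1(X+\Delta)=\gamma(\Delta)$ with probability at least $0.73$. This event and the events (6) for $\Delta$ and $2\Delta$ have a common outcome. Hence $\gamma(2\Delta)=2\gamma(\Delta)$.

For $\Delta\ne0$, choose $j\ge0$ with $r/2<2^j|\Delta|\le r$. Then
$$\|\gamma(\Delta)\|_\infty=2^{-j}\|\gamma(2^j\Delta)\|_\infty\le4B|\Delta|/r.\qquad∎$$

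**Lemma 6 (Gap magnification).** *For $\alpha\in(0,\frac12]$ there are $d=O(\frac1\alpha\log\frac1\alpha)$ and $16d$ functions $f_\omega:\mathbb R\to[0,2]$, each $\alpha$-Hölder, such that for all $y,y'$ and $0<\Delta\le\frac14$,*
$$\max_\omega[f_\omega(y+\Delta)-f_\omega(y)]-\max_\omega[f_\omega(y')-f_\omega(y'+\Delta)]\ge\tfrac12(1-2^{-\alpha})(4\Delta)^\alpha.$$

*Proof.* Let $\chi$ have period one. It equals $0$ on $[0,\frac3{16}]$, rises linearly to $1$ on $[\frac3{16},\frac14]$, equals $1$ on $[\frac14,\frac12]$, and falls linearly to $0$ on $[\frac12,1]$. Over an interval of length $b$ it falls by at most $\min(1,2b)$.

Put $\lambda=2^{-\alpha}$, and let $d$ be the least integer with $\lambda^{d/2}\le(1-\lambda)/16$. For $\omega=(\iota,\varphi)\in\{0,\dots,d-1\}\times\{0,\dots,15\}$, define
$$f_\omega(y)=\sum_{j\ge0,\ j\equiv\iota\ (\mathrm{mod}\ d)}\lambda^j\chi(2^jy+\varphi/16).$$
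Then $0\le f_\omega\le(1-\lambda^d)^{-1}\le2$. Increments over length $\Delta$ are bounded by $\sum_j\lambda^j\min(1,16\cdot2^j\Delta)=O(\Delta^\alpha)$, which is the Hölder condition.

Choose $j_0\ge0$ with $2^{j_0}\Delta\in(\frac18,\frac14]$. Over an interval of length $\Delta$, the term $j=j_0+l$ falls by at most
$$\lambda^{j_0+l}\min(1,2^{l-1})\le\lambda^{j_0}\lambda^{\max(1,|l|)},$$
where we used $2\lambda^2\ge1$. Each residue class has at most one term with $|l|<d/2$. Its remaining terms fall by at most $\lambda^{j_0}\zeta$ in total, where
$$\zeta=2\lambda^{d/2}/(1-\lambda^d)\le(1-\lambda)/4.$$
So the second maximum in the statement is at most $\lambda^{j_0}(\lambda+\zeta)$.

For the first maximum, take $\iota\equiv j_0$, and choose $\varphi$ so that $2^{j_0}y+\varphi/16$ lies in $(\frac18,\frac3{16}]$ modulo one. The other endpoint then lies in $(\frac14,\frac7{16}]$, so the term $j_0$ rises by exactly $\lambda^{j_0}$. Hence the first maximum is at least $\lambda^{j_0}(1-\zeta)$.

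The difference is at least $\lambda^{j_0}(1-\lambda)/2$, and $\lambda^{j_0}\ge(4\Delta)^\alpha$. ∎
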